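\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb, booktabs, natbib, hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\msehat}{\widehat{\mathrm{MSE}}_{\epsilon}}
\newcommand{\msethin}{\mathrm{MSE}_{\epsilon}}
\newcommand{\msefull}{\mathrm{MSE}_{\mathrm{full}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}_m(\kappa)}
\newcommand{\ds}{d_{\mathrm{s}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Limits of Data Thinning for Validating\\ Fitted Fay--Herriot Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

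\begin{document}
\maketitle

\begin{abstract}
Data thinning validates a small area model by fitting it to a fraction $\eps$ of the information in each direct estimate. For a correctly specified Fay--Herriot model with known random-effect variance, Kawano, Parker and Li showed that the gap between thinned-data and full-data mean squared error (MSE) is positive and decreases to zero as $\eps\to1$. We determine how far this extends when the $m$ area means are fixed and arbitrary and that variance is estimated by restricted maximum likelihood. For independent Gaussian direct estimates with known variances, the answer depends on a bound $\kappa$ on the ratio of the largest to the smallest sampling variance. Up to an error of order $m^{-1/2}$, the gap is always nonnegative and decreasing if and only if $\kappa\le2$. As $\eps\to1$, its worst-case large-$m$ size has order $1-\eps$ for $\kappa<9$, order $(1-\eps)^{1/3}$ for $\kappa=9$, and order one for $\kappa>9$. No other method avoids the second threshold: the minimax absolute error for estimating the full-data MSE has order $m^{-1/2}$, $m^{-1/6}$ and one in the three cases. We then study selection among a fixed number of models, with a fixed number of repeats and $1/m\ll1-\eps\ll1$. The worst-case regret vanishes when $\kappa\le9$. When $\kappa>9$ it vanishes if and only if $1-\eps\ll m^{-1/2}$, a range in which the variance of the thinning estimator of MSE diverges.
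\end{abstract}

\section{Introduction}

Small area estimation (SAE) combines noisy survey estimates with a model, and different models lead to different published figures. The true area means are seldom observed, so a model usually has to be checked on the survey used to fit it. \citet{kpl} propose to do this by data thinning \citep{neufeld}. Each direct estimate is split into independent parts that carry fractions $\eps$ and $1-\eps$ of its information. The first part is used for fitting and the second for scoring.

The score is unbiased for the MSE of the thinned-data fit, whereas the analyst publishes the full-data fit. Kawano et al.\ call the difference between the two MSEs the \emph{thinning gap}. For the model of \citet{fh} they show that the gap is positive and decreases to zero with $\eps\uparrow1$. They weigh it against the variance of the score, recommend $\eps$ between $0.5$ and $0.7$, and ask whether combining several values of $\eps$ can reduce the gap at no cost in variance. We find the exact range of sampling variances over which their description of the gap extends to the fitted model, and we bound what any other validation method can achieve.

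\subsection{Existing Results and Their Limitations}

The available theory of the gap leaves three issues open.

\begin{itemize}
\item \textbf{Known variance component (A):} Propositions 3.3 and 3.5 and Corollary 3.6 of \citet{kpl} take the random-effect variance $\sigma^2$ as known. In applications it is estimated again on every training set.
\item \textbf{Correct specification (B):} The same results average over area means drawn from the candidate model. The target of validation holds the means fixed, and the candidate may be wrong.
\item \textbf{No lower bound (C):} The tradeoff between gap and variance concerns one family of MSE estimators. It does not say whether another could do better.
\end{itemize}

Work on general Gaussian mean estimation allows arbitrary fixed means. \citet{oliveira} bound the bias and variance of the coupled bootstrap, a close relative of thinning; their general bias bound involves the product of $\sqrt m$ and the added noise level. \citet{liu} and \citet{chatto} reduce the variance by antithetic randomization. The latter paper covers discontinuous estimators and proves optimality within a class of randomization schemes, in fixed dimension. In SAE, \citet{dong} meet a similar gap when splitting sampled units. These results do not determine the sign or the worst-case size of the gap for a fitted Fay--Herriot model.

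Two known phenomena underlie our lower bounds. First, likelihoods for variance components can have several modes \citep{rukhin,gross,henn}. Second, the risk of an estimator cannot be estimated uniformly well if it changes appreciably between statistically indistinguishable parameters; \citet{leeb} develop this argument for thresholding and other shrinkage estimators. It is also known that likelihood-based shrinkage can perform poorly under misspecification \citep{jiang,xie}. Our contribution is to find exactly when competing modes persist as the number of areas grows, and to derive matching upper and lower bounds for validation. To our knowledge the thresholds and rates below are new.

\subsection{Sharp Thresholds for Fitted Area-level Models}

We estimate $\sigma^2$ by restricted maximum likelihood (REML), which addresses (A). We allow any fixed means and any covariates (B), and we prove lower bounds over all estimators of MSE (C). Table~\ref{tab} summarizes the results in terms of a bound $\kappa$ on the ratio of sampling variances. The main threshold, $\kappa=9$, corresponds to standard errors that differ by a factor of three. Above it, no combination of thinning parameters estimates the full-data MSE uniformly consistently.

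\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & $\kappa\le2$ & $2<\kappa<9$ & $\kappa=9$ & $\kappa>9$\\
\midrule
Gap always nonnegative and decreasing & yes & no & no & no\\
Order of the largest gap & $1-\eps$ & $1-\eps$ & $(1-\eps)^{1/3}$ & $1$\\
Minimax error for the full-data MSE & $m^{-1/2}$ & $m^{-1/2}$ & $m^{-1/6}$ & $1$\\
Selection regret vanishes & yes & yes & yes & iff $1-\eps\ll m^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case behavior of the REML fit for large $m$. The rows are Theorems~\ref{thm:sign}, \ref{thm:size}, \ref{thm:minimax} and~\ref{thm:select}. The second row takes $\eps\ge1/2$. The last assumes $1/m\ll1-\eps\ll1$ and fixed numbers of models and repeats.}
\label{tab}
\end{table}

Section~\ref{sec:background} gives the setting and a motivating example. Section~\ref{sec:mse} treats the gap and the estimation of MSE, and Section~\ref{sec:select} treats model selection. Section~\ref{sec:other} considers Bayesian and moment-based fits. Section~\ref{sec:discussion} discusses limitations. Longer proofs are in the Appendix.

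\section{Background}\label{sec:background}

\subsection{The Fay--Herriot Model with Estimated Variance}

Let $y\sim N(\theta,D)$ be the direct estimates for $m$ areas, where $D=\operatorname{diag}(d_1,\dots,d_m)$ is known. A candidate model is an $m\times p$ covariate matrix $X$ of rank $p<m$. It is fitted under the working assumption $\theta\sim N(X\beta,\sigma^2I)$, which we never take to be true.

Put $n=m-p$. Let the columns of the $m\times n$ matrix $K$ be an orthonormal basis of $\operatorname{col}(X)^\perp$, chosen so that $K^\top DK=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\le\dots\le\lambda_n$. The error contrasts are $z=K^\top y\sim N(\mu,\Lambda)$, where $\mu=K^\top\theta$. For a trial value $a\ge0$ of $\sigma^2$, write
\[
w_j=\frac1{a+\lambda_j},\qquad \gamma_j=aw_j,\qquad W_a=\operatorname{diag}(w_1,\dots,w_n).
\]
In these coordinates the best linear unbiased predictor and the REML criterion are
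\[
\tilde\theta(a)=y-DKW_az,\qquad
L_z(a)=\frac1n\sum_{j=1}^n\Big[\log(a+\lambda_j)+\frac{z_j^2}{a+\lambda_j}\Big].
\]
Let $\hat a=\hat a(z)$ be the smallest global minimizer of $L_z$ on $[0,\infty)$. The fitted predictor is $\hat\theta=\tilde\theta(\hat a)$. Its \emph{loss} is $\|\hat\theta-\theta\|^2/m$, and $\msefull(\theta)$ is the expected loss with $\theta$ held fixed.

\subsection{Gaussian Data Thinning}

Draw $\omega\sim N(0,D)$ independently of $y$, and set
\[
y^{(1)}=\eps y+\sqrt{\eps(1-\eps)}\,\omega,\qquad y^{(2)}=y-y^{(1)}.
\]
The two parts are independent. The thinned fit $\hat\theta^{(1)}$ applies the procedure above to $y^{(1)}/\eps$ with sampling variances $d_i/\eps$. Its expected loss is $\msethin$, with $\mathrm{MSE}_1=\msefull$. The score
\[
\msehat=\frac1m\sum_{i=1}^m\Big[\Big(\hat\theta^{(1)}_i-\frac{y_i^{(2)}}{1-\eps}\Big)^2-\frac{d_i}{1-\eps}\Big]
\]
is unbiased for $\msethin$, and its variance is at least $2m^{-2}\sum_id_i^2/(1-\eps)^2$ \citep[Theorem 3.2 and Proposition 3.7]{kpl}.

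The REML fit is equivariant under a change of units. Thus $\sqrt\eps\,\hat\theta^{(1)}$ is the ordinary fit to $y^{(1)}/\sqrt\eps\sim N(\sqrt\eps\,\theta,D)$, and
\begin{equation}\label{eq:scale}
\msethin(\theta)=\eps^{-1}\msefull(\sqrt\eps\,\theta).
\end{equation}

\subsection{Motivating Example: Two Groups of Areas}\label{sec:example}

All of our counterexamples come from one family. Fix $f\in[0,1)$ and let $k=fm+O(1)$ be a positive multiple of four. A \emph{signal group} of $k$ areas has sampling variance $\ds$, and the other areas have sampling variance $d_0$. Let $s_1,s_2$ be orthogonal vectors that sum to zero, with entries $\pm1$ on the signal group and $0$ elsewhere. The mean $\theta$ is a positive multiple of $s_1$. The model has an intercept only, except in Section~\ref{sec:select}, where it may also have one covariate in the span of $s_1,s_2$. We call $B_m=\|\mu\|^2/m$ the \emph{residual signal}. For the intercept-only model $B_m=\|\theta\|^2/m$, so the area means are bounded whenever $f>0$ and $B_m$ is bounded.

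When $B_m\to B$, the limits of the REML criterion and of the loss of $\tilde\theta(a)$ are
\begin{align*}
\LL_B(a)&=(1-f)\Big[\log(a+d_0)+\frac{d_0}{a+d_0}\Big]+f\Big[\log(a+\ds)+\frac{\ds}{a+\ds}\Big]+\frac B{a+\ds},\\
\rho_B(a)&=\frac{(1-f)d_0a^2}{(a+d_0)^2}+\frac{f\ds a^2+B\ds^2}{(a+\ds)^2}.
\end{align*}
Differentiating the first gives
\begin{equation}\label{eq:g}
\LL_B'(a)=\frac{g(a)-B}{(a+\ds)^2},\qquad g(a)=fa+(1-f)\,a\Big(\frac{a+\ds}{a+d_0}\Big)^2 .
\end{equation}

\begin{lemma}[Two-group limit]\label{lem:two}
If $B_m\to B$, the distance from $\hat a$ to the set of global minimizers of $\LL_B$ tends to zero in probability, and $\E\big|\|\hat\theta-\theta\|^2/m-\rho_B(\hat a)\big|\to0$.
\end{lemma}

The proof is in Appendix~\ref{app:two}. When the minimizer is unique, we call it $a(B)$ and put $M(B)=\rho_B(a(B))$. By \eqref{eq:scale}, whenever the right sides are defined,
\begin{equation}\label{eq:limits}
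\msefull\to M(B),\qquad \msethin\to M(\eps B)/\eps .
\end{equation}

For illustration, suppose 95\% of the areas have standard error $10$ and means $\pm10$, while the rest have standard error $1$ and mean zero. Then $(\ds,d_0,f,B)=(100,1,0.95,95)$. The criterion has local minima near $0.34$ and $79$. The second is global and gives a limiting MSE of about $48$, half that of the direct estimator. With $\sigma^2=79$ and $\eps=0.6$, the known-parameter formula of \citet{kpl} predicts a gap of $9$, and their diagnostic upper bound is about $12$. After thinning, however, the relevant criterion $\LL_{57}$ has local minima near $0.15$ and $34$, and the first is global. The limiting thinned-data MSE is about $95$. Validation would report almost no gain from a model that in fact halves the MSE.

\section{MSE-Based Validation of Fitted Models}\label{sec:mse}

\subsection{Assumptions and Conventions}

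\begin{assumption}[Fixed means and a bounded variance ratio]\label{ass}
We observe $y\sim N(\theta,D)$, where $\theta\in\mathbb R^m$ is fixed and $D$ is known and diagonal. Units are chosen so that $1\le d_i\le\kappa$, where $\kappa$ does not depend on $m$.
\end{assumption}

This assumption holds throughout. Let $\CC$ be the set of all such configurations $(\theta,D,X)$. There is no restriction on $\theta$, and none on $p$ beyond $p<m$. Note that $1\le\lambda_j\le\kappa$. Positive constants $c,C$ depend only on $\kappa$ and may change between lines. Define
\[
\alpha=\begin{cases}1,&\kappa<9,\\ 1/3,&\kappa=9,\\ 0,&\kappa>9,\end{cases}
\qquad b=1+\frac{\|\mu\|^2}n,\qquad G=K^\top D^2K .
\]

\subsection{A Deterministic Approximation to the MSE}

For fixed $a$, the unbiased risk estimate of \citet{stein} for $\tilde\theta(a)$ is
\[
\hat r(a)=m^{-1}\big[\tr D-2\tr(GW_a)+z^\top W_aGW_az\big].
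\]
Let $r(a)=\E\,\hat r(a)$ be the MSE of $\tilde\theta(a)$. Since $\lambda_jw_j^2-2w_j=(\gamma_j^2-1)/\lambda_j$,
\begin{equation}\label{eq:r}
m\,r(a)=v_0+\sum_jc_j\gamma_j^2+u^\top Gu,\qquad u=W_a\mu,\quad c_j=G_{jj}/\lambda_j\in[1,\kappa].
\end{equation}
Here $v_0=\tr D-\sum_jc_j$ is the total variance of $\tilde\theta(0)$, so $v_0\ge0$.

The expected derivative of the REML criterion is
\[
\E\,L_z'(a)=S(a)\,[a-F(a)],\qquad S(a)=\frac1n\sum_jw_j^2,\qquad F(a)=\frac{\sum_j\mu_j^2w_j^2}{\sum_jw_j^2},
\]
and $(b-1)/\kappa^2\le F\le\kappa^2(b-1)$. The threshold nine comes from the equation $a=F(a)$.

\begin{lemma}[Stability of the expected REML equation]\label{lem:stable}
If $\kappa\le9$, the equation $a=F(a)$ has a unique solution $a_1\ge0$. For every $a\ge0$,
\[
|a-a_1|\le C\big(|a-F(a)|+|a-F(a)|^\alpha\big).
\]
\end{lemma}

\begin{proof}
The case $\mu=0$ is immediate. Otherwise, let $\bar\gamma$ and $\tilde\gamma$ be the averages of the $\gamma_j$ with weights proportional to $w_j^2$ and $\mu_j^2w_j^2$, respectively. Since $d\log w_j^2/d\log a=-2\gamma_j$,
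\begin{equation}\label{eq:H}
H(a):=\frac{d\log\{a/F(a)\}}{d\log a}=1-2\bar\gamma+2\tilde\gamma .
\end{equation}
Each $\gamma_j$ lies between $a/(a+\kappa)$ and $a/(a+1)$, so
\[
H(a)\ge1-\frac{2a}{a+1}+\frac{2a}{a+\kappa}=\frac{(a-\sqrt\kappa)^2+(3-\sqrt\kappa)(1+\sqrt\kappa)\,a}{(a+1)(a+\kappa)} .
\]
This is at least $c$ if $\kappa<9$, and at least $c\min\{1,(a-3)^2\}$ if $\kappa=9$. Hence $a/F(a)$ increases strictly from $0$ to $\infty$, and the solution is unique.

Put $x=|a-a_1|$ and $\Delta=|a-F(a)|$. We have $\kappa^{-4}\le F(a)/a_1\le\kappa^4$. If $a/a_1$ lies outside $[1/(2\kappa^4),2\kappa^4]$, it follows that $\Delta\ge x/(2\kappa^4)$. Otherwise $a$, $a_1$ and $F(a)$ are within constant factors of one another, and
\[
\Delta\ge c\,a_1\Big|\log\frac a{F(a)}\Big|=c\,a_1\Big|\int_{a_1}^aH(t)\frac{dt}t\Big|\ge c\,\Big|\int_{a_1}^aH(t)\,dt\Big|.
\]
For $\kappa<9$ this is at least $cx$. For $\kappa=9$ it is at least $c\min\{x,x^3\}$, because at least half of the interval of integration is at distance $x/4$ or more from $3$.
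\end{proof}

Replacing $\theta$ by $\sqrt\eps\,\theta$ multiplies $F$ by $\eps$. So for $\kappa\le9$ the equation $a=\eps F(a)$ has a unique solution $a_\eps$. Guided by \eqref{eq:scale} and \eqref{eq:r}, define
\[
\bar M_\eps=\frac1m\Big[\frac1\eps\Big(v_0+\sum_jc_j\gamma_j^2\Big)+u^\top Gu\Big]_{a=a_\eps}.
\]

\begin{proposition}[Uniform approximation]\label{prop:approx}
If $\kappa\le9$, then for every configuration in $\CC$ and every $\eps\in(0,1]$,
\[
|\msethin-\bar M_\eps|\le C\eps^{-1}m^{-\alpha/2},\qquad \E\,|\hat r(\hat a)-\bar M_1|\le Cm^{-\alpha/2}.
\]
\end{proposition}

See Appendix~\ref{app:approx} for the proof.

\subsection{The Sign of the Thinning Gap}

The positivity and monotonicity found by \citet{kpl} extend to a variance ratio of two, and no further.

\begin{theorem}[Sign of the gap]\label{thm:sign}
\leavevmode
\begin{enumerate}
\item[(i)] If $\kappa\le2$, then $\bar M_\eps$ is nonincreasing in $\eps$ for every configuration, and strictly decreasing if $\theta\notin\operatorname{col}(X)$. Consequently,
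\[
\msethin-\mathrm{MSE}_{\eps'}\ge-\frac C{\eps\sqrt m}\qquad(0<\eps<\eps'\le1).
\]
\item[(ii)] If $\kappa>2$, there is a sequence of intercept-only configurations with bounded means for which $\lim_m\msethin$ is strictly increasing in $\eps\in(0,1]$. Its limiting gap is negative for every $\eps<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:sign}. For (ii), take two groups with $(\ds,d_0)=(1,\kappa)$. The function $g$ in \eqref{eq:g} is strictly increasing, with $q:=g'(0)=f+(1-f)/\kappa^2$. Hence $a(B)=g^{-1}(B)=B/q+O(B^2)$ is analytic near zero. Substituting into $\rho_B$ gives
\[
\frac{M(B)}B=1+\frac B{q^2}\Big[(1-f)\frac{\kappa-2}{\kappa^2}-f\Big]+O(B^2).
\]
Choose $f>0$ so that the bracket is positive. The analytic function $M(t)/t$ is then strictly increasing on some interval $(0,B]$. For this $B$, the limit $M(\eps B)/\eps$ in \eqref{eq:limits} is strictly increasing in $\eps$.
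\end{proof}

In this example the precise areas pull $\hat a$ upward, and the noisy areas are shrunk too little. Thinning weakens that pull by enough to offset the added noise.

\subsection{The Size of the Thinning Gap}

Above nine, the two modes of Section~\ref{sec:example} can be tied while giving different losses. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}[A tie between two modes]\label{lem:tie}
Let $\kappa>9$ and $(\ds,d_0)=(\kappa,1)$. There are $f>0$ and $B_c>0$ with the following properties.
\begin{enumerate}
\item[(i)] $\LL_{B_c}$ has exactly two global minimizers $a_-<a_+$. Both are positive, and they are separated by a local maximum $a_0$. The values $\rho_\pm=\rho_{B_c}(a_\pm)$ satisfy $\rho_->\rho_+>0$.
\item[(ii)] $M$ is defined and continuous on $[0,\infty)\setminus\{B_c\}$, with $M(0)=0$. Its left and right limits at $B_c$ are $\rho_-$ and $\rho_+$.
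\item[(iii)] There is $\tau>0$ such that, if $B_m\to B_c$ and $\sqrt m(B_m-B_c)\to h\in[-\infty,\infty]$, then
\[
P(\hat a<a_0)\to\Phi(-h/\tau),\qquad \msefull\to\rho_++(\rho_--\rho_+)\Phi(-h/\tau).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tie}.

\begin{theorem}[Size of the gap]\label{thm:size}
For every $\kappa\ge1$ and $\eps\in[1/2,1)$,
\[
c(1-\eps)^\alpha\le\limsup_{m\to\infty}\,\sup_{\CC}|\msethin-\msefull|\le C(1-\eps)^\alpha .
\]
For each finite $m$, the supremum is at most $C\{(1-\eps)^\alpha+m^{-\alpha/2}\}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $\kappa>9$, both MSEs are bounded by Appendix~\ref{app:basic}. Let $\kappa\le9$. We have $|a_\eps-F(a_\eps)|\le C(1-\eps)b$, so Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:aeps}
|a_\eps-a_1|\le Cb(1-\eps)^\alpha .
\end{equation}
Between $a_\eps$ and $a_1$ we have $1+a\ge b/(2\kappa^2)$, and hence $|r'(a)|\le Cb^{-3/2}$ by \eqref{eq:deriv} in the Appendix. Also, $\bar M_1=r(a_1)$ and $0\le\bar M_\eps-r(a_\eps)\le(\eps^{-1}-1)\kappa$. Therefore $|\bar M_\eps-\bar M_1|\le C(1-\eps)^\alpha$, and Proposition~\ref{prop:approx} completes the bound.

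\emph{Lower bound.} With $\ds=d_0=1$, we have $a(B)=B$ and $M(B)=B/(1+B)$. At $B=1$ the limiting gap is at least $(1-\eps)/4$. This settles $\kappa<9$, and for $\kappa\ge9$ it leaves only $\eps$ near one.

For $\kappa=9$, take $(\ds,d_0,f)=(9,1,0)$. Then $g$ is strictly increasing, and
\[
g(a)=27+\frac{(a-3)^3}{(a+1)^2},\qquad M(g(a))=\frac{a^2+81a}{(a+1)^2}.
\]
The last function has derivative $-39/16$ at $a=3$. Hence
\begin{equation}\label{eq:cusp}
M(27-t)-M(27)\sim\tfrac{39}{16}(16t)^{1/3}\qquad(t\downarrow0).
\end{equation}
At $B=27$ the limiting gap is at least $M(27\eps)-M(27)\ge c(1-\eps)^{1/3}$ for $\eps$ near one.

For $\kappa>9$, use Lemma~\ref{lem:tie} with $B=B_c/\sqrt\eps$. The limiting gap is $M(\sqrt\eps B_c)/\eps-M(B_c/\sqrt\eps)$, which tends to $\rho_--\rho_+>0$ as $\eps\to1$.
\end{proof}

\subsection{A Lower Bound for Every MSE Estimator}

The same exponent governs every method of estimating the full-data MSE.

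\begin{theorem}[Minimax error]\label{thm:minimax}
For every $\kappa\ge1$ and all sufficiently large $m$,
\[
c\,m^{-\alpha/2}\le\inf_T\,\sup_{\CC}\E\,|T-\msefull|\le C\,m^{-\alpha/2}.
\]
The infimum is over all measurable functions of $(y,D,X)$ and independent auxiliary randomness. For $\kappa\le9$ the rate is attained by $\hat r(\hat a)$. For $\kappa>9$ the lower bound already holds for an intercept-only model with two distinct sampling variances and bounded means.
\end{theorem}

\begin{proof}
For the upper bound, use Proposition~\ref{prop:approx} if $\kappa\le9$, and take $T=0$ otherwise.

For the lower bound we use Le Cam's two-point method. Take two intercept-only two-group populations $\theta,\theta'$ with the same $D$, and with residual signals $B$ and $B-h/\sqrt m$ for a fixed $h>0$. Then $\|\theta-\theta'\|\le h/\sqrt B$. Since $d_i\ge1$, the minimum of the two densities of $y$ has integral at least $2\Phi(-h/(2\sqrt B))$. By the triangle inequality, every $T$ has expected absolute error at least
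\begin{equation}\label{eq:lecam}
\Phi\big(-h/(2\sqrt B)\big)\,\big|\msefull(\theta)-\msefull(\theta')\big|
\end{equation}
at one of the two populations.

For $\kappa>9$, take $B=B_c$ and $h=1$. By Lemma~\ref{lem:tie}(iii), \eqref{eq:lecam} has a positive limit.

For $\kappa\le9$, use the populations in the proof of Theorem~\ref{thm:size}, with $B=1$ if $\kappa<9$ and $B=27$ if $\kappa=9$. For residual signals $B_m$ in a fixed bounded set, \eqref{eq:twogroup} in the Appendix shows that $a(B_m)$ solves $a=F(a)$ up to an error $O(1/m)$. Lemma~\ref{lem:stable} gives $|a(B_m)-a_1|\le Cm^{-\alpha}$. Proposition~\ref{prop:approx} and \eqref{eq:twogroup} then give $|\msefull-M(B_m)|\le Cm^{-\alpha/2}$. Moreover, $|M(B-t)-M(B)|\ge ct^\alpha$ for small $t>0$, by $M(B)=B/(1+B)$ or by \eqref{eq:cusp}. For large $m$ the difference in \eqref{eq:lecam} is therefore at least $(ch^\alpha-C)m^{-\alpha/2}$. Choose $h$ with $ch^\alpha\ge2C$.
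\end{proof}

The infimum includes extrapolation over any grid of thinning parameters, with any number of repeats, as well as area-specific and antithetic thinning. For $\kappa>9$, each of these has worst-case squared bias plus variance bounded away from zero.

\section{Model Selection with Repeated Thinning}\label{sec:select}

A rule may choose a good model even when it cannot estimate the MSEs. Fix $J\ge2$ and $R\ge1$. Following \citet{kpl}, average $\msehat$ over $R$ independent thinnings of $y$, using the same splits for all $J$ candidates. Choose the candidate $\hat\jmath$ with the smallest average, and report its full-data fit. The worst-case regret is
\[
\mathrm{Reg}_m=\sup\Big[\frac1m\E\|\hat\theta_{\hat\jmath}-\theta\|^2-\min_{j\le J}\frac1m\E\|\hat\theta_j-\theta\|^2\Big].
\]
In this section subscripts on $\hat\theta$ index candidates. The supremum is over $\theta,D,X_1,\dots,X_J$ with each $(\theta,D,X_j)\in\CC$. It is nonnegative because the candidates may coincide.

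\begin{theorem}[Selection by thinning]\label{thm:select}
Let $\eps=\eps_m\to1$ with $m(1-\eps)\to\infty$.
\begin{enumerate}
\item[(i)] If $\kappa\le9$, then $\mathrm{Reg}_m\to0$.
\item[(ii)] If $\kappa>9$, then $\mathrm{Reg}_m\to0$ if and only if $\sqrt m\,(1-\eps)\to0$.
\end{enumerate}
\end{theorem}

The positive statements rest on the following lemma, proved in Appendix~\ref{app:close}.

\begin{lemma}[Closeness of the two fits]\label{lem:close}
Let $\eps_m\to1$. If $\kappa\le9$, or if $\sqrt m(1-\eps_m)\to0$, then $\sup_{\CC}m^{-1}\E\|\hat\theta^{(1)}-\hat\theta\|^2\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
\emph{Sufficiency.} Let $e^{(2)}=y^{(2)}/(1-\eps)-\theta$. On one split, the score of candidate $j$ equals
\begin{equation}\label{eq:score}
\frac1m\|\hat\theta_j^{(1)}-\theta\|^2-\frac2m(\hat\theta_j^{(1)}-\theta)^\top e^{(2)}
\end{equation}
plus a term common to all candidates. Since $e^{(2)}$ is independent of $y^{(1)}$, the second term has mean square at most $4\kappa\,\msethin/\{m(1-\eps)\}$. This tends to zero uniformly. By Lemma~\ref{lem:close} and Cauchy--Schwarz, the first term differs from the full-data loss by $o(1)$ in $L^1$, again uniformly. The same holds after averaging over splits. As $J$ is fixed, the expected loss of $\hat\theta_{\hat\jmath}$ is at most the expected smallest loss plus $o(1)$.

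\emph{Necessity.} Let $\kappa>9$, and pass to a subsequence along which $\sqrt m(1-\eps)\to t\in(0,\infty]$. Take the population of Lemma~\ref{lem:tie} with $\|\theta\|^2/m=B_c+h/\sqrt m$, where $h$ is chosen below. Candidate 1 is the intercept-only model. Fix $\rho_2$ with
\[
\rho_+<\rho_2<\rho_++(\rho_--\rho_+)/R .
\]
By Lemma~\ref{lem:tie}(ii), $\rho_2=M(B')$ for some $B'\in(0,B_c)$. Candidate 2 adds the covariate $s_1\cos\varphi+s_2\sin\varphi$, where $\sin^2\varphi=B'/B_c$. Any further candidates are copies of it. Its residual signal tends to $B'$, so its full-data and thinned losses tend to $\rho_2$ in probability.

Every loss of candidate 1, whether full-data or thinned, is within $o_P(1)$ of $\{\rho_-,\rho_+\}$. By the rescaling behind \eqref{eq:scale} and by Lemma~\ref{lem:tie}(iii), the limiting probability of the value $\rho_-$ is
\[
p_0=\Phi(-h/\tau)\ \text{ for the full-data fit},\qquad p_1=\Phi\big((tB_c-h)/\tau\big)\ \text{ for each thinned fit}.
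\]
Suppose the first thinned loss is near $\rho_-$. Then the average thinned loss is at least $\rho_++(\rho_--\rho_+)/R-o_P(1)$. By \eqref{eq:score}, candidate 1 is then rejected, except on an event of vanishing probability. In every other case the reported loss is at least $\rho_+-o_P(1)$. Comparing with the MSE of candidate 1 gives, along the subsequence,
\[
\liminf\mathrm{Reg}_m\ge p_1(\rho_2-\rho_+)-p_0(\rho_--\rho_+).
\]
Since $p_1/p_0\to\infty$ as $h\to\infty$, the right side is positive for a large fixed $h$.
\end{proof}

\begin{remark}
By the law of total variance, averaging over $R$ repeats divides the variance of $\msehat$ by at most $R$. The averaged score therefore has variance at least $2/\{Rm(1-\eps)^2\}$. For $\kappa>9$, every sequence $\eps_m$ with vanishing regret in Theorem~\ref{thm:select} makes this variance diverge. The divergent term is common to all candidates and cancels in comparisons, so balancing gap against variance is the wrong criterion for worst-case selection here. Note also that thinning errs toward the \emph{larger} model in the proof, the opposite of the tendency reported by \citet{kpl}.
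\end{remark}

\section{Bayesian and Moment-Based Fits}\label{sec:other}

The simulations of \citet{kpl} use a posterior mean with an inverse-gamma prior on $\sigma^2$. Our main counterexamples apply to that estimator too.

\begin{proposition}[Posterior means]\label{prop:bayes}
Replace $\hat\theta$ by the posterior mean under a flat prior on $\beta$ and a fixed proper prior on $\sigma^2$ with a positive continuous density on $(0,\infty)$. Then the following remain true: Theorem~\ref{thm:sign}(ii), the lower bound in Theorem~\ref{thm:size}, the lower bound in Theorem~\ref{thm:minimax} for $\kappa>9$, and the ``only if'' part of Theorem~\ref{thm:select}(ii).
\end{proposition}

The proof is in Appendix~\ref{app:bayes}. The original moment estimator of \citet{fh} behaves differently. It solves $z^\top W_az=n$, and is zero if there is no nonnegative solution.

\begin{proposition}[The moment estimator]
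If $\hat a$ is the moment estimator, then for every fixed $\kappa$ the upper bounds in Theorems~\ref{thm:size} and~\ref{thm:minimax} hold with $\alpha=1$, and the conclusion of Theorem~\ref{thm:select}(i) holds.
\end{proposition}

\begin{proof}
Replace $L_z'(a)$ by $1-z^\top W_az/n$. Its expectation is $S(a)[a-F(a)]$, with $w_j$ in place of $w_j^2$ in the definitions of $S$ and $F$. With the same change of weights, \eqref{eq:H} becomes
\[
H=1-\bar\gamma+\tilde\gamma\ge1-\frac a{a+1}+\frac a{a+\kappa}\ge\frac2{1+\sqrt\kappa}.
\]
So Lemma~\ref{lem:stable} holds with $\alpha=1$. The estimator is equivariant under a change of units, and $\|W_{\hat a}z\|^2\le z^\top W_{\hat a}z/(1+\hat a)\le n/(1+\hat a)$. Hence \eqref{eq:scale} and the bounds of Appendix~\ref{app:basic} hold as before, with weights $(1+a)w_j$ in the summation by parts. The proofs of the stated results for $\kappa<9$ use nothing else about $\hat a$.
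\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

Estimating $\sigma^2$ changes the thinning gap qualitatively once sampling variances are unequal. Beyond a ratio of two, the thinned fit can look better than the published one. Beyond nine, the two fits can sit at different modes of the likelihood, and no method estimates the full-data MSE uniformly consistently. An analyst can look for this problem by comparing the estimates of $\sigma^2$ from the full and thinned data. Fitting by the moment equation removes the threshold at nine.

These are worst-case results for many areas, and they do not contradict the simulations of \citet{kpl}. Our counterexamples have area effects whose spread depends on the sampling variance, a kind of misspecification studied by \citet{chen}. The minimax bound for $\kappa>9$ uses residual signals within $O(m^{-1/2})$ of a tie. At a fixed $\eps$, however, thinning changes the mode throughout the interval $B_c<B<B_c/\eps$.

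Several questions remain. Our example at $\kappa=9$ has four areas with means of order $\sqrt m$, and we have not determined the behavior at exactly nine for bounded means. We have not proved the upper bounds for posterior means. Models with several variance components, such as spatial models, may have different thresholds.

\begin{thebibliography}{99}
\bibitem[Chattopadhyay et al.(2026)]{chatto} Chattopadhyay, S., Liu, S., and Panigrahi, S. (2026). On the optimality of antithetic randomization for cross-validation. arXiv:2608.08089.
\bibitem[Chen(2022)]{chen} Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.
\bibitem[Dong and Li(2026)]{dong} Dong, Q. and Li, Z. R. (2026). Design-based cross-validation for comparing small area estimators. arXiv:2604.23464.
\bibitem[Fay and Herriot(1979)]{fh} Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. \emph{J. Amer. Statist. Assoc.}, 74:269--277.
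\bibitem[Gross et al.(2012)]{gross} Gross, E., Drton, M., and Petrovi\'c, S. (2012). Maximum likelihood degree of variance component models. \emph{Electron. J. Stat.}, 6:993--1016.
\bibitem[Henn and Hodges(2014)]{henn} Henn, L. and Hodges, J. S. (2014). Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. \emph{Int. Stat. Rev.}, 82:90--105.
\bibitem[Jiang et al.(2011)]{jiang} Jiang, J., Nguyen, T., and Rao, J. S. (2011). Best predictive small area estimation. \emph{J. Amer. Statist. Assoc.}, 106:732--745.
\bibitem[Kawano et al.(2026)]{kpl} Kawano, S., Parker, P. A., and Li, Z. R. (2026). On data thinning for model validation in small area estimation. arXiv:2604.04141.
\bibitem[Leeb and P\"otscher(2006)]{leeb} Leeb, H. and P\"otscher, B. M. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. \emph{Econometric Theory}, 22:69--97.
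\bibitem[Liu et al.(2026)]{liu} Liu, S., Panigrahi, S., and Soloff, J. A. (2026). Cross-validation with antithetic Gaussian randomization. \emph{J. R. Stat. Soc. Ser. B}, qkag073.
\bibitem[Neufeld et al.(2024)]{neufeld} Neufeld, A., Dharamshi, A., Gao, L. L., and Witten, D. (2024). Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.}, 25(57):1--35.
\bibitem[Oliveira et al.(2024)]{oliveira} Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. \emph{Electron. J. Stat.}, 18:5405--5448.
\bibitem[Rukhin(2011)]{rukhin} Rukhin, A. L. (2011). Maximum likelihood and restricted likelihood solutions in multiple-method studies. \emph{J. Res. Natl. Inst. Stand. Technol.}, 116(1).
\bibitem[Stein(1981)]{stein} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151.
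\bibitem[Xie et al.(2012)]{xie} Xie, X., Kou, S. C., and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. \emph{J. Amer. Statist. Assoc.}, 107:1465--1479.
\end{thebibliography}

\section{Appendix}

\subsection{Basic Bounds}\label{app:basic}

The bounds in this subsection hold for every $\kappa$. We repeatedly use $1/\kappa\le(1+a)w_j\le1$.

\paragraph{The fit stays near the data.}
We have $nL_z'(a)=\sum_jw_j-\|W_az\|^2$. Also $L_z'(\hat a)\ge0$, with equality if $\hat a>0$. Hence $\|W_{\hat a}z\|^2\le n/(1+\hat a)$, which in turn implies $\|z\|^2\le\kappa^2n(1+\hat a)$. Together these give
\begin{equation}\label{eq:near}
\|W_{\hat a}z\|^2\le\min\{n,\ \kappa^2n^2/\|z\|^2\}.
\end{equation}
In particular $\|\hat\theta-y\|^2\le\kappa^2m$. So the loss has second moment at most $C$, and $\msethin\le C/\eps$.

\paragraph{The REML equation holds approximately.}
Let $\eta=\sup_{a\ge0}|L_z'(a)-\E L_z'(a)|/S(a)$. The numbers $\{(1+a)w_j\}^2$ lie in $(0,1]$ and are nonincreasing in $j$. Summation by parts gives
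\[
\eta\le\frac{\kappa^2}n\max_{l\le n}\Big|\sum_{j\le l}(z_j^2-\E z_j^2)\Big|.
\]
The summands are independent, with variances $2\lambda_j^2+4\lambda_j\mu_j^2$. Doob's $L^2$ inequality gives the first bound in
\begin{equation}\label{eq:eta}
\E\eta^2\le Cb/n,\qquad |\hat a-F(\hat a)|\le\eta .
\end{equation}
The second follows from $L_z'(\hat a)=0$ if $\hat a>0$, and from $L_z'(0)\ge0$ and $F\ge0$ otherwise. Note also that $L_z'(a)>0$ for $a>\kappa^2b+\eta$.

\paragraph{The loss is smooth in $a$.}
Put $e=y-\theta$ and $\zeta=K^\top De$. The loss of $\tilde\theta(a)$ is
\[
\ell(a)=m^{-1}\big[\|e\|^2-2\zeta^\top W_az+z^\top W_aGW_az\big].
\]
Let $U=1+(\|z-\mu\|^2+\|\zeta\|^2)/n$. Then $\E U^2\le C$, $\|\zeta\|^2\le nU$, and $\|z\|^2\le2n\min\{b+U,\,bU\}$. Since $W_a'=-W_a^2$, each $\psi\in\{\ell,\hat r\}$ satisfies
\begin{equation}\label{eq:deriv}
|\psi'(a)|\le C\frac nmU\Big[\frac{\sqrt b}{(1+a)^2}+\frac b{(1+a)^3}\Big],\qquad
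\sup_{a,a'}|\psi(a)-\psi(a')|\le C\frac nm(b+U).
\end{equation}
Taking expectations shows that $r$ satisfies the same bounds with $U$ replaced by $1$.

\subsection{Proof of Lemma~\ref{lem:two}: The Two-Group Limit}\label{app:two}

Vectors supported on one group and orthogonal to $\operatorname{col}(X)$ are eigenvectors of $D$. They supply $k-p$ columns of $K$ with eigenvalue $\ds$ and $m-k-1$ columns with eigenvalue $d_0$, which is all columns but one. The projection of $\theta$ onto $\operatorname{col}(X)^\perp$ lies in the span of the first set. In particular $v_0=O(1)$ in \eqref{eq:r}. Uniformly for $a$ and $B_m$ in bounded sets, it follows that
\begin{equation}\label{eq:twogroup}
\E L_z=\LL_{B_m}+O(1/m),\qquad \E L_z'=\LL_{B_m}'+O(1/m),\qquad r=\rho_{B_m}+O(1/m).
\end{equation}
For a large fixed $A$, Appendix~\ref{app:basic} shows that $L_z$ is increasing on $[A,\infty)$ with probability tending to one. For each $a$, the variances of $L_z(a)$ and $\ell(a)$ are $O(1/m)$. By \eqref{eq:eta} and \eqref{eq:deriv}, the derivatives of both functions are $O_P(1)$ uniformly on $[0,A]$. Hence $L_z\to\LL_B$ and $\ell\to\rho_B$ uniformly on $[0,A]$, in probability. This proves the claim about $\hat a$ and gives $\ell(\hat a)-\rho_B(\hat a)\to0$ in probability. The convergence holds in $L^1$ because $\ell(\hat a)$ is bounded in $L^2$ and $\rho_B$ is bounded. \qed

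\subsection{Proof of Proposition~\ref{prop:approx}: Uniform Approximation}\label{app:approx}

Let $\mathcal E=\{\eta\le b/(2\kappa^2)\}$. By \eqref{eq:eta}, $P(\mathcal E^c)\le C/(nb)$. Since $1+F\ge b/\kappa^2$, both $1+\hat a$ and $1+a_1$ are at least $b/(2\kappa^2)$ on $\mathcal E$. For $\psi\in\{\ell,\hat r\}$, Lemma~\ref{lem:stable}, \eqref{eq:eta} and \eqref{eq:deriv} give
\[
|\psi(\hat a)-\psi(a_1)|\le C\frac nm\Big[Ub^{-3/2}(\eta+\eta^\alpha)+(b+U)\mathbf 1_{\mathcal E^c}\Big].
\]
By Cauchy--Schwarz and Jensen's inequality, the bracket has expectation at most
\[
Cb^{-3/2}\big\{(b/n)^{1/2}+(b/n)^{\alpha/2}\big\}+C/n+C(nb)^{-1/2}\le Cn^{-\alpha/2}.
\]
As $n\le m$, we obtain $\E|\psi(\hat a)-\psi(a_1)|\le Cm^{-\alpha/2}$.

Since $\E\ell(a_1)=r(a_1)=\bar M_1$, the first claim follows for $\eps=1$. It follows for all $\eps$ from \eqref{eq:scale}. For the second claim, $\hat r(a_1)$ has mean $\bar M_1$. The matrix $W_{a_1}GW_{a_1}$ has norm at most $Cb^{-2}$, so the variance of $\hat r(a_1)$ is at most $Cm^{-2}b^{-4}(n+\|\mu\|^2)\le C/m$. \qed

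\subsection{Proof of Theorem~\ref{thm:sign}(i): Monotonicity up to Ratio Two}\label{app:sign}

The matrices $G$ and $W_a$ need not commute, so we first bound their product.

\begin{lemma}\label{lem:matrix}
If $\kappa\le2$, then $u^\top GW_au\ge\|u\|^2/(a+1)$ for every $u\in\mathbb R^n$ and $a\ge0$.
\end{lemma}

\begin{proof}
Put $\nu=Ku$, $v=KW_au$ and $x=(aI+D)v-\nu$. Then $K^\top x=0$, so $x$ is orthogonal to both $\nu$ and $v$. Also $v_i=(\nu_i+x_i)/(a+d_i)$. With $t_i=(a+d_i)/(a+1)\in[1,d_i]$,
\begin{align*}
u^\top GW_au-\frac{\|u\|^2}{a+1}
&=\nu^\top D^2v+x^\top v-\frac{\|\nu\|^2+2x^\top\nu}{a+1}\\
&=\sum_{i=1}^m\frac{(d_i^2-t_i)\nu_i^2+(d_i^2+1-2t_i)\nu_ix_i+x_i^2}{a+d_i}.
\end{align*}
We have $0\le d_i^2+1-2t_i\le d_i^2-t_i\le3$. Hence $(d_i^2+1-2t_i)^2\le4(d_i^2-t_i)$, and every numerator is nonnegative.
\end{proof}

\paragraph{The derivative of the approximation.}
If $\mu=0$, then $\bar M_\eps=v_0/(m\eps)$ is nonincreasing. Suppose $\mu\ne0$, and put $s=1/\eps$ and $a=a_\eps>0$. The equation $sa=F(a)$ gives
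\[
\frac{da}{ds}=-\frac a{sH},\qquad \frac as\|u\|^2=\sum_j\gamma_j^2,
\]
where $u=W_a\mu$ and $H=H(a)>0$. We also have $a\,d\gamma_j/da=\gamma_j(1-\gamma_j)$ and $du/da=-W_au$. Therefore
\begin{align*}
m\frac{d\bar M_\eps}{ds}
&=v_0+\sum_jc_j\gamma_j^2-\frac2H\sum_jc_j\gamma_j^2(1-\gamma_j)+\frac{2a}{sH}u^\top GW_au\\
&\ge\frac1H\sum_j\gamma_j^2\Big[\frac2{a+1}-c_j\chi_j\Big],
\end{align*}
by Lemma~\ref{lem:matrix}, where $\chi_j=2(1-\gamma_j)-H=1-2\gamma_j+2\bar\gamma-2\tilde\gamma$. Let $\pi_j=\gamma_j^2/\sum_l\gamma_l^2$, so that $\bar\gamma=\sum_j\pi_j\gamma_j$. It remains to show that
\begin{equation}\label{eq:goal}
\sum_j\pi_jc_j\chi_j<\frac2{a+1}.
\end{equation}
We know that $1\le c_j\le2$, and that $\gamma_j$, $\bar\gamma$ and $\tilde\gamma$ lie in $[a/(a+2),\,a/(a+1)]$.

\paragraph{Case $a>2$.}
Here \eqref{eq:goal} holds term by term, because
\[
\chi_j-\frac1{a+1}\le\frac{3a}{a+1}-\frac{4a}{a+2}=\frac{a(2-a)}{(a+1)(a+2)}<0 .
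\]

\paragraph{Case $a\le2$.}
Since $2\tilde\gamma>a/(a+1)$, we have $\chi_j<\chi_j':=(a+1)^{-1}+2(\bar\gamma-\gamma_j)$. Moreover,
\[
\chi_j'\ge\frac1{a+1}-\frac{2a}{(a+1)(a+2)}\ge0 .
\]
Hence $\sum_j\pi_jc_j\chi_j<2\sum_j\pi_j\chi_j'=2/(a+1)$.

Thus $\bar M_\eps$ is strictly increasing in $s=1/\eps$. The statement about $\msethin$ follows from Proposition~\ref{prop:approx}. \qed

\subsection{Proof of Lemma~\ref{lem:tie}: A Tie between Two Modes}\label{app:tie}

\paragraph{Existence of the tie.}
From \eqref{eq:g},
\begin{equation}\label{eq:gprime}
(a+1)^3g'(a)=f(a+1)^3+(1-f)(a+\kappa)\{a^2-(\kappa-3)a+\kappa\}.
\end{equation}
First take $f=0$. The quadratic has discriminant $(\kappa-1)(\kappa-9)>0$ and two positive roots. So $g$ increases, decreases, and then increases to infinity. For $B$ strictly between its two critical values, $g=B$ has three simple roots $a_-<a_0<a_+$. The difference
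\[
\LL_B(a_+)-\LL_B(a_-)=\int_{a_-}^{a_+}\frac{g(a)-B}{(a+\kappa)^2}\,da
\]
is positive near the lower critical value and negative near the upper one. It therefore vanishes at some $B_c$. Put $\delta=(a_-+\kappa)^{-1}-(a_++\kappa)^{-1}>0$.

\paragraph{The losses differ.}
In the variable $t=a/(a+1)$, the equation $g=B_c$ reads $t\{\kappa-(\kappa-1)t\}^2=B_c(1-t)$. Its three roots sum to $2\kappa/(\kappa-1)$. The middle root is less than one, so $t_-+t_+>(\kappa+1)/(\kappa-1)$. At any root, $\rho_{B_c}=t^2+\kappa^2t(1-t)$. Hence
\[
\rho_--\rho_+=(t_+-t_-)\big[(\kappa^2-1)(t_-+t_+)-\kappa^2\big]>0 .
\]

\paragraph{Passing to $f>0$.}
Consider the equations $g(a_-)=B$, $g(a_+)=B$ and $\LL_B(a_+)-\LL_B(a_-)=0$. Their Jacobian in $(a_-,a_+,B)$ is triangular, with nonzero diagonal entries $g'(a_-)$, $g'(a_+)$ and $-\delta$. By the implicit function theorem, the solution persists for small $f>0$. So do the middle root and the strict inequalities. Fix such an $f$.

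The right side of \eqref{eq:gprime} is a monic cubic that is positive at zero, so it has a negative root. By Rolle's theorem its other two roots lie in $(a_-,a_+)$. Thus $g'>0$ on $[0,a_-]\cup[a_+,\infty)$, and $g=B_c$ has only three solutions. This proves (i).

For $B<B_c$, the difference $\LL_B-\LL_{B_c}=(B-B_c)/(a+\kappa)$ is strictly increasing. All global minimizers of $\LL_B$ therefore lie in $[0,a_-]$. For $B>B_c$ they lie in $[a_+,\infty)$ by the same argument. On each interval $a(B)$ is the continuous inverse of $g$, which proves (ii).

\paragraph{Behavior near the tie.}
Put $h_m=\sqrt m(B_m-B_c)$ and $Q=L_z-\LL_{B_c}$. Take $A$ as in Appendix~\ref{app:two}. By \eqref{eq:eta} and \eqref{eq:twogroup}, $\sup_{[0,A]}|Q'|=O_P\{(1+|h_m|)/\sqrt m\}$. Let $\hat a_-$ and $\hat a_+$ minimize $L_z$ on $[0,a_0]$ and $[a_0,A]$. Uniform convergence gives $\hat a_\pm\to a_\pm$ in probability, so
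\[
L_z(a_\pm)\ge L_z(\hat a_\pm)\ge\LL_{B_c}(a_\pm)+Q(\hat a_\pm)=L_z(a_\pm)+o_P\{(1+|h_m|)/\sqrt m\}.
\]
With $N=L_z-\E L_z$, it follows that
\begin{equation}\label{eq:clt}
\sqrt m\,[L_z(\hat a_-)-L_z(\hat a_+)]=\sqrt m\,[N(a_-)-N(a_+)]+\delta h_m+o_P(1+|h_m|).
\end{equation}
Apart from one negligible coordinate, $n[N(a_-)-N(a_+)]$ is a fixed positive combination of two independent centered chi-squared variables. Their degrees of freedom are $(1-f)m+O(1)$ and $fm+O(1)$, and their noncentralities are $0$ and $mB_m/\kappa$. The first term on the right of \eqref{eq:clt} therefore converges to a centered normal law. Its standard deviation is positive and does not depend on $h$; call it $\delta\tau$. The sign of \eqref{eq:clt} determines which mode is global, so $P(\hat a<a_0)\to\Phi(-h/\tau)$. Lemma~\ref{lem:two} then gives the limit of $\msefull$. \qed

\subsection{Proof of Lemma~\ref{lem:close}: Closeness of the Two Fits}\label{app:close}

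Take any sequence of configurations. Let $\xi=K^\top\omega$ and $z'=\sqrt\eps\,z+\sqrt{1-\eps}\,\xi$. Then
\[
\hat\theta^{(1)}=y^{(1)}/\eps-\eps^{-1/2}DKW_{\hat a(z')}z',\qquad m^{-1}\E\|y^{(1)}/\eps-y\|^2\le\kappa(1-\eps)/\eps\to0 .
\]
By \eqref{eq:near} and bounded convergence, it suffices to prove that
\[
\|W_{\hat a(z')}z'-W_{\hat a(z)}z\|^2=o_P(m).
\]
This is immediate from \eqref{eq:near} if $n/m\to0$ or $b\to\infty$. Passing to subsequences, we may assume that $n/m$ is bounded away from zero and $b$ is bounded. Then $\|z'-z\|^2=o_P(m)$, and $\|z\|^2/n$ is bounded above and away from zero in probability. With $\phi(a)=a/(1+a)$, we have $\|W_a-W_{a'}\|\le|\phi(a)-\phi(a')|$. It remains to show that
\begin{equation}\label{eq:phi}
\phi(\hat a(z'))-\phi(\hat a(z))\to0\quad\text{in probability}.
\end{equation}

\paragraph{Case $\kappa\le9$.}
By Lemma~\ref{lem:stable} and \eqref{eq:eta}, both $\hat a(z)-a_1$ and $\hat a(z')-a_\eps$ tend to zero in probability. By \eqref{eq:aeps}, $a_\eps-a_1\to0$.

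\paragraph{Case $\sqrt m(1-\eps)\to0$.}
Now $\hat a$ may be discontinuous, so we use monotonicity. Write $q_z(a)=\|W_az\|^2/n$. If $q_x<q_{x'}$ on $[0,\infty)$, then $L_x-L_{x'}$ is strictly increasing. Comparing the two criteria at their minimizers then gives $\hat a(x)\le\hat a(x')$.

We have
\[
z_j'^2-z_j^2=(1-\eps)(\xi_j^2-z_j^2)+2\sqrt{\eps(1-\eps)}\,z_j\xi_j .
\]
Apply summation by parts and Doob's inequality to the independent centered variables $z_j\xi_j$, as in \eqref{eq:eta}. Since $(1+a)^2q_z(a)\ge\|z\|^2/(\kappa^2n)$, we obtain
\[
\sup_{a\ge0}\Big|\frac{q_{z'}(a)}{q_z(a)}-1\Big|=O_P\Big(1-\eps+\sqrt{(1-\eps)/m}\Big)=o_P(m^{-1/2}).
\]
So there are positive constants $t_m=o(m^{-1/2})$ such that, with probability tending to one,
\[
q_{(1-t_m)z}<q_{z'}<q_{(1+t_m)z}\quad\text{on }[0,\infty).
\]
On that event, both $\hat a(z)$ and $\hat a(z')$ lie between $\hat a((1-t_m)z)$ and $\hat a((1+t_m)z)$.

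The variable $\phi(\hat a((1+t_m)z))-\phi(\hat a((1-t_m)z))$ is nonnegative. Since $0\le\phi\le1$, its expectation is at most the total variation distance between the laws of $(1+t_m)z$ and $(1-t_m)z$. These Gaussian laws have Kullback--Leibler divergence $O(t_m^2nb)\to0$. By Pinsker's inequality the expectation tends to zero, which proves \eqref{eq:phi}. \qed

\subsection{Proof of Proposition~\ref{prop:bayes}: Posterior Means}\label{app:bayes}

The posterior mean is $\hat\theta^{\mathrm B}=\int\tilde\theta(a)\,\Pi(da\mid y)$. If $\pi$ is the prior density, the posterior density is proportional to $\pi(a)e^{-nL_z(a)/2}$. Each listed result uses only limits of losses along two-group sequences with $B>0$, where either $\LL_B$ has a unique minimizer or Lemma~\ref{lem:tie}(iii) applies. It suffices to show that $m^{-1}\E\|\hat\theta^{\mathrm B}-\hat\theta\|^2\to0$ along these sequences.

Fix a small $t>0$. With probability tending to one,
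\[
L_z(a)\ge L_z(\hat a)+m^{-3/4}\qquad\text{whenever }|a-\hat a|>t .
\]
With a unique minimizer, this follows from uniform convergence on $[0,A]$ and monotonicity beyond $A$. At a tie we also use \eqref{eq:clt}, whose right side either diverges or has a continuous limit law.

The minimizers of $\LL_B$ are positive, so $\pi$ is bounded below near $\hat a$ with probability tending to one. On $[\hat a,\hat a+1/n]$ we have $n\{L_z(a)-L_z(\hat a)\}=O_P(1)$. Since the prior is proper,
\[
\Pi(|a-\hat a|>t\mid y)\le O_P(n)\exp(-nm^{-3/4}/2)\to0 .
\]
Finally, $\|\tilde\theta(a)-\tilde\theta(\hat a)\|\le\kappa\|z\|\min\{1,|a-\hat a|\}$, and $\|z\|^2/m$ is bounded in $L^2$. This gives the required convergence.

For a thinned fit, the rescaling in \eqref{eq:scale} replaces the prior density by $\pi(a/\eps)/\eps$. This is again proper. When $\eps$ is fixed or tends to one, it is bounded below on compact subsets of $(0,\infty)$, so the same argument applies. \qed

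\end{document}
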